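# The Block Length Needed to Detect Time-Invariant Finite-Memory Attacks on Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider detectors that monitor the joint law of $L$ consecutive Kalman innovations of a linear Gaussian plant. We ask how large $L$ must be against an attacker who applies a fixed, but otherwise arbitrary, function to its last $m+1$ inputs. No finite $L$ exposes all such attacks, even for $m=1$. However, among those whose $L$-blocks are exactly nominal, the largest deviation of a joint distribution function, of any order, is $\exp(-(1+o(1))L\log L/(2m))$. For a fixed quantizer with $q$ equiprobable cells, we also bound the power of every detector in terms of short blocks. As a consequence, for fixed $m$ and $q$, a single test with blocks of length $O(\log N/\log\log N)$ and $N^{q^m+o(1)}$ samples detects every such attack that a tailored test detects from $N$ quantized samples. This order of block length is optimal.

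## I. Introduction

A common defense against sensor attacks is to check that the normalized innovations of a Kalman filter are independent and standard normal. An attacker may respond by preserving the statistics being checked [2], or by keeping its divergence from the nominal law small [3].

Marelli, Sui, Fu and Lu [1] described attacks that escape correlation tests and pairwise independence tests. They proposed to monitor the cumulative distribution function (CDF) of $L$ consecutive innovations, with $L$ as large as the computational budget permits. Their pairwise independent attack looks only two steps into the past, and $L=3$ exposes it. This raises a question: how long must the detector's block be if the attacker's memory is short?

Earlier work on block lengths concerns other classes of processes. Ryabko and Monarev [4] constructed stationary sources that are far from random but have uniform blocks up to any prescribed length, so some restriction on the attacker is needed. A function of a finite Markov chain is determined by blocks whose length depends on the number of states [5]. This does not apply to an attacker who stores even one real number. The recent work [6] approximates the effect of detector memory for small parametric faults, under which the data remain Gaussian.

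The closest general bound we know is due to Sharan, Kakade, Liang and Valiant [7]. They bound the loss from predicting with a finite window by the mutual information between past and future, divided by the window length. For a quantized attack with memory $m$ and nominal $L$-blocks, this gives a relative entropy rate of at most $m\log q/(L-1)$. Such a rate would allow detection after about $L$ samples.

We show that, for time-invariant attacks and fixed $m$ and $q$, the fastest possible detection actually takes $\exp(\Theta(L\log L))$ samples. For the CDFs used in [1], we find the sharp exponent, with no quantization. Our main tool for general detectors is an inequality that bounds the $\chi^2$ divergence of $N$ samples by $N^{q^m}$ times that of a short block, up to a constant and a superexponentially small remainder. No bound on the number of hidden states is required.

In probabilistic language, our attacks are block factors of i.i.d. sequences, whose operator representations are classical [8], [9]. Section IV combines the dyadic decomposition of Rademacher and Menshov with an idea from the convergence analysis of Krylov methods [10]. Section V uses Carleman's determinant.

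Section II collects the tools and Section III states the problem. Section IV treats CDFs, and Section V treats arbitrary detectors. Section VI constructs attacks showing that the bounds are tight in the senses stated there, and that our assumptions are needed. Section VII gives the detector, and Section VIII concludes.

## II. Preliminaries

**Notation 1.** For vectors, $x\preceq y$ denotes entrywise inequality. We write $\Phi$ for the standard normal CDF in any dimension, and $\mathbb E_\star$ for expectation in the absence of an attack. On the $L^2$ space of a probability measure, $1$ is the constant function and $\Pi$ is the orthogonal projection onto it. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Positive constants $c,C$ may change between occurrences. They depend only on the fixed parameters $D,m,q$ introduced below.

If $V_0,V_1,\dots$ are i.i.d. with law $\mu$, and $K_i$ is the operator on $L^2(\mu)$ with bounded kernel $\kappa_i$, then
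$$\mathbb E\prod_{i=1}^n\kappa_i(V_{i-1},V_i)=\langle 1,K_1\cdots K_n1\rangle. \tag{1}$$

We use two published results.

**Fact 1** (Carleman; see [11, §XI.6]). *Let $M$ be a Hilbert–Schmidt operator with eigenvalues $\lambda_i$, counted with algebraic multiplicity. Then $\sum_i|\lambda_i|^2\le\|M\|_2^2$. The function $\mathcal D(s)=\prod_i(1-s\lambda_i)e^{s\lambda_i}$ is entire, $\mathcal D(s)(I-sM)^{-1}$ extends to an entire function, and*
$$|\mathcal D(s)|\le e^{|s|^2\|M\|_2^2/2},\qquad \|\mathcal D(s)(I-sM)^{-1}\|\le e^{(1+|s|^2\|M\|_2^2)/2}.$$

**Fact 2** (Rudin–Shapiro [12]). *There are signs $\epsilon_1,\epsilon_2,\dots$ such that $|\sum_{j=1}^n\epsilon_je^{ijx}|\le5\sqrt n$ for all $n$ and all real $x$.*

## III. Problem description

Consider a stationary linear Gaussian system with output $y_t\in\mathbb R^D$. Its normalized steady-state Kalman innovations $\check y_t$, $t\in\mathbb Z$, are i.i.d. $\mathcal N(0,I)$. An attacker replaces $y_t$ by $z_t$, from which the receiver computes normalized innovations $\check z_t$. As in [1], the attacker can run both filters, so it observes $\check y_t$ and chooses $\check z_t$.

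**Definition 1.** Let $U_t=(\check y_t,\omega_t)$, where the $\omega_t$ are i.i.d. uniform variables independent of $\check y$. An attack has *memory* $m\ge1$ if
$$\check z_t=h(U_{t-m},\dots,U_t)$$
for a measurable function $h$ that does not depend on $t$. It is *$L$-stealthy* if $(\check z_1,\dots,\check z_L)\sim\mathcal N(0,I)$.

The private randomness is only a convenience. Since $\check y_t$ has no atoms, the same laws of $\check z$ can be produced without it.

We measure the visibility of an attack in two ways. The first is the largest discrepancy seen by the whole family of tests in [1]:
$$\Delta(\check z)=\sup_{n\ge1}\ \sup_{\rho\in\mathbb R^{nD}}\big|\mathbb P\big((\check z_1,\dots,\check z_n)\preceq\rho\big)-\Phi(\rho)\big|.$$
Allowing infinite entries in $\rho$ does not change this supremum. Being stationary, $\check z$ is asymptotically stealthy in the sense of [1] exactly when $\Delta(\check z)=0$.

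For the second, fix a partition of $\mathbb R^D$ into $q\ge2$ cells of equal Gaussian measure, and let $X_t$ label the cell containing $\check z_t$. Put
$$\Lambda_n(\mathbf x)=q^n\,\mathbb P\big((X_1,\dots,X_n)=\mathbf x\big),\qquad \chi_n=\mathbb E_\star(\Lambda_n-1)^2,\qquad\chi_0=0 .$$
By Jensen's inequality, $\chi_n$ is nondecreasing.

**Definition 2.** An attack is *$N$-detectable* if some test based on $X_1,\dots,X_N$ has false alarm and miss probabilities summing to at most $1/2$. The test may depend on the attack.

This is equivalent to $\mathbb E_\star|\Lambda_N-1|\ge1$, so it implies $\chi_N\ge1$.

**Problem 1.** How visible can an $L$-stealthy attack with memory $m$ be? Which block length exposes all $N$-detectable attacks with memory $m$?

Both upper bounds start by grouping samples. Let
$$V_i=(U_{(i-1)m+1},\dots,U_{im}),\qquad Y_i=(\check z_{(i-1)m+1},\dots,\check z_{im}).$$
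The $V_i$ are i.i.d. with some law $\mu$, and for a fixed function $g$,
$$Y_i=g(V_{i-1},V_i). \tag{2}$$

## IV. The largest deviation hidden from blocks of length $L$

Let $\Delta_m(L)$ be the supremum of $\Delta(\check z)$ over all $L$-stealthy attacks with memory $m$.

**Theorem 1.** *For fixed $m$ and $D$, we have $\Delta_m(L)>0$ for every $L$, and*
$$\log\Delta_m(L)=-(1+o(1))\,\frac{L\log L}{2m}\qquad\text{as }L\to\infty .$$

The proof needs some notation and two lemmas.

**Notation 2.** Fix an $L$-stealthy attack with memory $m$. Let $d=mD$ and $k=\lfloor L/m\rfloor-1$, and assume $k\ge2$. For $\rho\in[-\infty,\infty]^d$, let $O_\rho$ have kernel $\mathbf 1\{g\preceq\rho\}$, and put $K_\rho=O_\rho-\Phi(\rho)\Pi$. Then
$$\|K_\rho\|\le\|K_\rho\|_2=\sqrt{\Phi(\rho)(1-\Phi(\rho))}\le 1/2. \tag{3}$$
Let $\mathcal H_j$ be the closed span of all functions $K_{\rho_1}\cdots K_{\rho_i}1$ with $0\le i\le j$, and let $\mathcal H_{-1}=\{0\}$. Write $P_j$ and $P_{\ge j}$ for the orthogonal projections onto $\mathcal H_j\ominus\mathcal H_{j-1}$ and $\mathcal H_{j-1}^\perp$, respectively. Finally, set
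$$a_j=\sup_\rho\|P_{j+1}K_\rho P_j\|.$$

A dependence that short blocks do not see must pass through the first $k$ of these orthogonal layers. The next lemma shows that most of the passages are weak.

**Lemma 1.** *We have $\sum_{j=0}^{k-1}a_j^2\le C(\log k)^{2d}$.*

*Proof.* The maps $\mathcal P_j:K\mapsto P_{j+1}KP_j$ are mutually orthogonal projections on the Hilbert space of Hilbert–Schmidt operators. Since $P_{j+1}1=0$, we have $\mathcal P_jK_\rho=\mathcal P_jO_\rho$.

Apply the scalar normal CDF to each coordinate of $Y_1$ and $\rho$, so that each coordinate of $Y_1$ becomes uniform on $[0,1]$. Let $b=\lceil\log_2k\rceil$, and round each threshold down to a multiple of $2^{-b}$. This changes the event $\{Y_1\preceq\rho\}$ by a set of probability at most $d/k$.

An interval $(0,i2^{-b}]$ is a disjoint union of dyadic intervals, with at most one of each length $1,\frac12,\dots,2^{-b}$. So the rounded orthant is a disjoint union of dyadic boxes, with at most one of each of the $(b+1)^d$ shapes. If $O_B$ has kernel $\mathbf 1\{g\in B\}$, it follows that
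$$a_j\le\sqrt{d/k}+\sum_{\text{shapes }\sigma}\ \max_{B\text{ of shape }\sigma}\|\mathcal P_jO_B\|_2 .$$
The boxes of one shape partition the cube. Hence, for each shape,
$$\sum_j\max_B\|\mathcal P_jO_B\|_2^2\le\sum_B\|O_B\|_2^2=1 .$$
Minkowski's inequality gives $(\sum_{j<k}a_j^2)^{1/2}\le\sqrt d+(b+1)^d$. ∎

**Lemma 2.** *Let $\gamma_{n,j}=\sup\|P_{\ge j}K_{\rho_1}\cdots K_{\rho_n}1\|$, the supremum being over $\rho_1,\dots,\rho_n$. Then*
$$\sum_{n\ge0}\gamma_{n,k}\le2^{k+1}\prod_{j=0}^{k-1}a_j .$$

*Proof.* Each $K_\rho$ maps $\mathcal H_{j-1}$ into $\mathcal H_j$, and $\mathcal H_j$ into $\mathcal H_{j+1}$. Therefore
$$P_{\ge j+1}K_\rho=P_{j+1}K_\rho P_j+P_{\ge j+1}K_\rho P_{\ge j+1}.$$
By (3), $\gamma_{n,j+1}\le a_j\gamma_{n-1,j}+\frac12\gamma_{n-1,j+1}$ for $n\ge1$. Also, $\gamma_{0,j+1}=0$ and $\gamma_{n,j}\le2^{-n}$. Summing over $n$ yields
$$\sum_n\gamma_{n,j+1}\le2a_j\sum_n\gamma_{n,j},\qquad \sum_n\gamma_{n,0}\le2 .$$
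The claim follows by induction on $j$. ∎

*Proof of Theorem 1.*

Step 1) Padding with infinite thresholds, we may write any joint CDF of $\check z$ as $\mathbb P(Y_1\preceq\rho_1,\dots,Y_n\preceq\rho_n)$. Abbreviate $O_i=O_{\rho_i}$, $K_i=K_{\rho_i}$ and $F_i=\Phi(\rho_i)$. Put $\bar F_i=\prod_{s<i}F_s$ and $b_{i,j}=\langle1,K_i\cdots K_j1\rangle$. Substituting $O_i=F_i\Pi+K_i$ from left to right gives
$$\langle1,O_1\cdots O_n1\rangle-\bar F_{n+1}=\sum_{i=1}^n\bar F_i\Big(b_{i,n}+\sum_{j=i}^{n-1}b_{i,j}F_{j+1}\langle1,O_{j+2}\cdots O_n1\rangle\Big).$$
By (1), the left side is the CDF deviation, and the last inner product lies in $[0,1]$. So the deviation is at most $\sum_i\bar F_i\sum_{j\ge i}|b_{i,j}|$ in modulus.

Step 2) Any $k+1$ consecutive $Y_i$ are independent. By (1), $b_{i,i}=0$, and the functional $f\mapsto\langle1,K_iK_{i+1}f\rangle$ vanishes on $\mathcal H_{k-1}$. Hence, for $j>i$,
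$$|b_{i,j}|\le\|K_i\|\,\|K_{i+1}\|\,\gamma_{j-i-1,k}\le(1-F_iF_{i+1})\,\gamma_{j-i-1,k},$$
where we used (3). Moreover, $\sum_{i<n}\bar F_i(1-F_iF_{i+1})=\sum_{i<n}(\bar F_i-\bar F_{i+2})\le2$. Lemma 2, the arithmetic–geometric mean inequality and Lemma 1 now give
$$\Delta(\check z)\le2^{k+2}\prod_{j<k}a_j\le4\Big(\frac{C(\log k)^d}{\sqrt k}\Big)^k .$$
This is the required upper bound.

Step 3) For the lower bound, use the attack of Proposition 1 below. Take for $A_-$ the half-space where the first coordinate is nonpositive, and for $A_+$ its complement. Then $\psi=1-2\cdot\mathbf 1_{A_-}$. The product in (6) has nominal mean zero. It is a linear combination of orthant indicators, with coefficients of total modulus $3^{\ell+1}$. Thus, for every $L$,
$$\Delta_m(L)\ge(39\sqrt\ell)^{-(\ell+1)},\qquad \ell=\lceil L/m\rceil .\qquad∎$$

## V. A bound for arbitrary detectors

Small CDF deviations do not by themselves rule out a powerful test, since a test can combine exponentially many of them. The next result covers all tests on the quantized data. It also allows short blocks to be only approximately nominal.

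**Theorem 2.** *Let $Q=q^m$. There is a constant $C$, depending only on $Q$, such that every attack with memory $m$ satisfies*
$$\min\{1,\chi_N\}\le C\,N^{Q}\Big[\chi_L+\Big(\frac{8Q}{\ell}\Big)^{\ell/2}\Big],\qquad \ell=\lfloor L/m\rfloor, \tag{4}$$
*for all $N\ge1$ and $L\ge m$.*

**Notation 3.** Let $\delta$ be the bracket in (4). By taking $C\ge2Q$, we may assume $\delta\le1/(2Q)$. Then $\ell>8Q$ and $\chi_m\le1/(2Q)$.

Let $\bar g$ be the quantized version of $g$ in (2), which takes $Q$ values. Let $M$ be the operator on complex $L^2(\mu\otimes\mu)$ with kernel
$$\big((v,\tilde v),(v',\tilde v')\big)\mapsto Q\,\mathbf 1\{\bar g(v,v')=\bar g(\tilde v,\tilde v')\},$$
and let $r$ be its spectral radius. Put $Z_n=1+\chi_{mn}$. This is $Q^n$ times the probability that two independent copies of $X$ agree at times $1,\dots,mn$. By (1),
$$Z_n=\langle1,M^n1\rangle,\qquad\|M\|_2^2=QZ_1\le Q+\tfrac12 . \tag{5}$$
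Finally, let $G(s)=\sum_{n\ge1}(Z_n-Z_{n-1})s^n$. Its coefficients are nonnegative.

**Lemma 3.** *For every $n\ge1$, $r\le(QZ_{n-1})^{1/n}$.*

*Proof.* Comparing kernels pointwise, $0\le M\le Q\Pi$. In the same order,
$$0\le M^{jn+1}=M(M^{n-1}M)^j\le Q^{j+1}\Pi(M^{n-1}\Pi)^j=Q(QZ_{n-1})^j\,\Pi .$$
Hence $\|M^{jn+1}\|\le Q(QZ_{n-1})^j$. Let $j\to\infty$ in the spectral radius formula. ∎

**Lemma 4.** *If $0\le s\le1$ and $sr<1$, then $G(s)\le C\delta(1-sr)^{-Q}$.*

*Proof.* Let $\mathcal D$ be as in Fact 1. We bound $\mathcal DG$ from above and $\mathcal D$ from below.

Step 1) For complex $s$ with $|s|r<1$,
$$G(s)=(1-s)\langle1,(I-sM)^{-1}1\rangle-1 .$$
By Fact 1 and (5), $B=\mathcal DG$ extends to an entire function, and
$$|\mathcal D(s)|\le e^{Q|s|^2},\qquad|B(s)|\le2(2+|s|)e^{Q|s|^2}.$$
Denote the Taylor coefficients by $\mathcal D_n$ and $B_n$. Cauchy's estimate on $|s|=2$ gives $\sum_n|\mathcal D_n|\le2e^{4Q}$. Since $G$ has nonnegative coefficients,
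$$\sum_{n\le\ell}|B_n|\le2e^{4Q}(Z_\ell-1)\le2e^{4Q}\chi_L .$$
Cauchy's estimate on the circle of radius $R=\sqrt{\ell/(2Q)}\ge2$ gives
$$\sum_{n>\ell}|B_n|\le\frac{2(2+R)}{R-1}\,e^{\ell/2}R^{-\ell}\le8\Big(\frac{2eQ}{\ell}\Big)^{\ell/2}.$$
Thus $|B(s)|\le C\delta$ for $|s|\le1$.

Step 2) Let $s$ be as in the statement, and let $\vartheta=\sqrt{(Q+\frac12)/(Q+1)}$. By Fact 1 and (5), at most $Q$ eigenvalues have modulus greater than $\vartheta$. Each contributes to $\mathcal D(s)$ a factor of modulus at least $(1-sr)/e$.

For $|x|\le\vartheta$, the expansion $\log((1-x)e^x)=-\sum_{j\ge2}x^j/j$ shows that $|(1-x)e^x|\ge\exp(-|x|^2/(2(1-\vartheta)))$. Applying this to the remaining eigenvalues, we get
$$|\mathcal D(s)|\ge e^{-Q-Q/(1-\vartheta)}(1-sr)^Q .$$
Dividing the bound of Step 1 by this one proves the lemma. ∎

*Proof of Theorem 2.* Suppose that $Z_{n-1}\le2$, and take $s=(2eQ)^{-1/n}$. By Lemma 3, $1-sr\ge1-e^{-1/n}\ge1/(2n)$. Lemma 4 then gives
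$$Z_n-1\le s^{-n}G(s)\le C_0n^Q\delta,$$
where $C_0\ge 2Q$ depends only on $Q$. If $C_0N^Q\delta>1$, then (4) is trivial. Otherwise, induction from $Z_0=1$ shows that $Z_n\le2$ and that the displayed bound holds for all $n\le N$. Finally, $\chi_N\le\chi_{mN}=Z_N-1$. ∎

**Corollary 1.** *Let $N_m(L)$ be the least $N$ for which some $L$-stealthy attack with memory $m$ is $N$-detectable. For fixed $m$ and $q$, as $L\to\infty$,*
$$(1-o(1))\frac{L\log L}{2mq^m}\le\log N_m(L)\le(1+o(1))\frac{L\log L}{m}.$$

*Proof.* For the first inequality, put $\chi_L=0$ and $\chi_N\ge1$ in (4).

For the second, apply Proposition 1 below with two cells as $A_\pm$. The product in (6) is bounded by $1$ and has nominal mean zero. Under attack, its mean has modulus $\nu=(2/(13q\sqrt\ell))^{\ell+1}$. Its translates by multiples of $m(\ell+1)+1$ are independent under both laws. By Chebyshev's inequality, thresholding the average of $\lceil16\nu^{-2}\rceil$ translates makes each error probability at most $1/4$. This uses $\exp((1+o(1))\ell\log\ell)$ samples, where $\ell=\lceil L/m\rceil$. ∎

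## VI. Attack examples

### A. An attack that escapes any given block length

**Proposition 1.** *Let $A_+,A_-\subset\mathbb R^D$ be disjoint sets of equal Gaussian measure $\beta>0$. Let $\psi=\mathbf 1_{A_+}-\mathbf 1_{A_-}$ and $\ell=\lceil L/m\rceil$. There is an $L$-stealthy attack with memory $m$ such that*
$$\Big|\mathbb E\prod_{i=0}^{\ell}\psi(\check z_{im})\Big|=\Big(\frac{2\beta}{13\sqrt\ell}\Big)^{\ell+1}. \tag{6}$$

*Proof.*

Step 1) On $[0,1]$, let $\varphi_0=\varphi_{\ell+1}=1$, and let $\varphi_j(w)=\sqrt2\cos2\pi jw$ for $1\le j\le\ell$. With $\theta=1/(13\sqrt\ell)$, $\epsilon_0=1$ and the signs of Fact 2, define
$$\kappa(w,w')=\theta\sum_{j=0}^\ell\epsilon_j\varphi_j(w)\varphi_{j+1}(w').$$
For $1\le j<\ell$,
$$\varphi_j(w)\varphi_{j+1}(w')=\cos2\pi(j(w'+w)+w')+\cos2\pi(j(w'-w)+w').$$
So Fact 2 gives $|\kappa|\le\theta(2\sqrt2+10\sqrt{\ell-1})\le1$.

The operator $K$ with kernel $\kappa$ maps $\varphi_{j+1}$ to $\theta\epsilon_j\varphi_j$ for $0\le j\le\ell$. Consequently,
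$$\langle1,K^n1\rangle=0\quad(1\le n\le\ell),\qquad|\langle1,K^{\ell+1}1\rangle|=\theta^{\ell+1}. \tag{7}$$

Step 2) From $\omega_t$, extract four independent variables: $W_t$ and $W'_t$, uniform on $[0,1]$, and $\zeta_t^+$ and $\zeta_t^-$, Gaussian conditioned on $A_+$ and $A_-$. Set $\sigma_t=+1$ if $W'_t\le(1+\kappa(W_{t-m},W_t))/2$, and $\sigma_t=-1$ otherwise. The attack is
$$\check z_t=\begin{cases}\zeta_t^{\sigma_t},&\check y_t\in A_+\cup A_-,\\ \check y_t,&\text{otherwise.}\end{cases}$$

Step 3) The sign sequences in different residue classes modulo $m$ are independent. Within one class, the mean of a product of distinct signs factorizes over maximal runs of successive members of the class. By (1), a run of length $n$ contributes $\langle1,K^n1\rangle$.

Any $L$ consecutive times meet each class at most $\ell$ times. By (7), every nonempty product of their signs has mean zero, so these signs are independent and fair. They are also independent of $(\check y,\zeta^+,\zeta^-)$. Hence the attack is $L$-stealthy. Since $\psi(\check z_t)=\sigma_t\mathbf 1\{\check y_t\in A_+\cup A_-\}$, equation (6) follows from (7). ∎

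### B. Attacks that force a polynomial loss

**Proposition 2.** *Let $m=1$.*

*(a) If $q$ is a power of $2$, the exponent $Q=q$ of $N$ in (4) cannot be lowered.*

*(b) Let $q=p(p-1)$ with $p$ prime. For all large $N$, there is an $N$-detectable attack with memory $1$ such that $\chi_L\le CL^{2p}N^{-2p/3}$ for all $L\le cN^{1/3}$.*

*Proof.*

Step 1) Label the cells by a group $\mathcal G$ of order $q$. Let $n$ be large and $\eta=1/n$. Let $\xi:\mathcal G^3\to[-1,1]$ satisfy $\sum_x\xi(w,w',x)=0$. The attacker draws i.i.d. uniform $W_t\in\mathcal G$. Given $W_{t-1}=w$ and $W_t=w'$, it uses fresh randomness to choose $X_t=x$ with probability
$$(1-\eta)\mathbf 1\{w'=wx\}+\frac\eta q\big(1+\xi(w,w',x)\big).$$
It then draws $\check z_t$ from the Gaussian law conditioned on that cell.

On $L^2(\mathcal G)$, let $S_xf(w)=f(wx)$, and let $\Xi_x$ have kernel $\xi(\cdot,\cdot,x)$. By (1),
$$\Lambda_L(\mathbf x)=\Big\langle1,\prod_{t=1}^L\big[(1-\eta)S_{x_t}+\eta\Pi+\eta\Xi_{x_t}\big]1\Big\rangle .$$

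In both parts we use mutually orthogonal subspaces $E_0,\dots,E_k$, with $k\ge1$, invariant under every $S_x$. Here $E_0=E_{k+1}$ is the space of constants, and $\xi(\cdot,\cdot,x)\in\sum_{j=0}^kE_j\otimes E_{j+1}$. Then $\Xi_x$ maps $E_{j+1}$ into $E_j$, while $(1-\eta)S_x+\eta\Pi$ preserves each $E_j$. Both are contractions.

Expand the product. The term with no factor $\Xi$ equals $1$, and the terms with between $1$ and $k$ such factors vanish. So, for $L\le n$,
$$|\Lambda_L-1|\le\sum_{j>k}\binom Lj\eta^j\le(L/n)^{k+1},\qquad\chi_L\le(L/n)^{2k+2}. \tag{8}$$

Step 2) For (a), let $\mathcal G$ be a power of $\mathbb Z_2$ and $k=q-1$. Let $\varphi_1,\dots,\varphi_k$ be the nontrivial characters, and $\varphi_0=\varphi_{k+1}=1$. Take $E_j=\operatorname{span}\varphi_j$ and
$$\xi(w,w',x)=\frac1q\sum_{j=0}^k\varphi_j(w)\varphi_{j+1}(w')\varphi_{\max(j,1)}(x).$$
For $1\le j\le k$, this gives
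$$\mathbb E[\varphi_j(X_t)\mid w,w']=(1-\eta)\varphi_j(w)\varphi_j(w')+\frac\eta q\Big(\varphi_j(w)\varphi_{j+1}(w')+\mathbf 1\{j=1\}\varphi_1(w')\Big).$$
Distinct tuples $1\le t_0<\dots<t_k\le n$ define distinct nontrivial characters of $\mathcal G^n$, namely
$$\varphi_1(X_{t_0})\prod_{j=1}^k\ \prod_{t_{j-1}<t\le t_j}\varphi_j(X_t).$$
The mean of such a character expands into nonnegative terms. Select $\varphi_1(w')$ at $t_0$, select $\varphi_j(w)\varphi_{j+1}(w')$ at each $t_j$ with $j\ge1$, and select the $(1-\eta)$ term elsewhere. This contributes at least $(\eta/q)^q(1-\eta)^n$. By Parseval's identity,
$$\chi_n\ge\binom nq(\eta/q)^{2q}(1-\eta)^{2n}\ge cn^{-q}.$$
For $L=\lceil\log n\rceil$, (8) shows that the bracket in (4) is at most $n^{-2q+o(1)}$. Taking $N=n\to\infty$ proves (a).

Step 3) For (b), let $\mathcal G$ be the affine group of $\mathbb F_p$ and $k=p-1$. Let $R$ be its real orthogonal representation on the zero-sum functions on $\mathbb F_p$. The action is doubly transitive, so $R$ is absolutely irreducible. By Schur's relations, the functions $\sqrt k\,R_{ij}$ are orthonormal and have mean zero.

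Let $E_j$ be spanned by the entries of row $j$ of $R$. With the standard basis $\mathbf e_j$, put $J=\sum_{j<k}\mathbf e_j\mathbf e_{j+1}^\top$ and
$$\Theta(w,w')=\mathbf e_1\mathbf e_1^\top R(w')+R(w)^\top JR(w')+R(w)^\top\mathbf e_k\mathbf e_1^\top,\qquad\xi=\frac1p\operatorname{tr}\big(R(x)^\top\Theta\big).$$
The trace norm of $\Theta$ is at most $k+1=p$, so $\xi$ meets the requirements of Step 1. Also,
$$\mathbb E[R(X_t)\mid w,w']=(1-\eta)R(w)^\top R(w')+\frac\eta q\Theta(w,w').$$

Use this to expand $\mathbb E R(X_1\cdots X_j)$. In each term, $R(W_t)$ is absent, or cancels against its transpose, or occurs alone and makes the mean zero. The surviving terms are therefore products of nonnegative matrices. Keeping one of them, for $n/2\le j\le n$,
$$\mathbb ER_{11}(X_1\cdots X_j)\ge\frac{\eta^2}{q^2}\Big[\big((1-\eta)I+\tfrac\eta qJ\big)^{j-2}\Big]_{1k}=\Big(\frac\eta q\Big)^{k+1}\binom{j-2}{k-1}(1-\eta)^{j-k-1}\ge\frac c{n^2}.$$

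Step 4) Let $S$ be the sum of $R_{11}(X_s\cdots X_t)$ over the subintervals of $\{1,\dots,n\}$ of length at least $n/2$. By Step 3, $\mathbb ES\ge c$. Under the nominal law, the summands are bounded by $1$ and centered. They are also uncorrelated, because for two different intervals some index lies in exactly one. The Cauchy–Schwarz inequality gives
$$\chi_n\ge(\mathbb ES)^2/\mathbb E_\star S^2\ge cn^{-2}.$$
By (8), $\Lambda_n\le2$. Hence the Hellinger affinity satisfies
$$\mathbb E_\star\sqrt{\Lambda_n}=1-\tfrac12\mathbb E_\star(\sqrt{\Lambda_n}-1)^2\le1-\chi_n/12 .$$
Segments of length $n$ separated by one sample are independent under both laws. Affinities multiply, and they bound the least sum of error probabilities from above. So $Cn^2$ segments suffice for detection. Choosing $n=\lfloor cN^{1/3}\rfloor$ and using (8) proves (b). ∎

### C. Why time invariance and fixed resolution are needed

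Suppose first that the attacker has a clock, and let $D=1$. Let $s_t$ be private fair signs, except that $s_t=1$ when $L+1$ divides $t$. Put $\check z_t=s_{t-1}s_t|\check y_t|$. Different periods are independent. Within a period, the $L+1$ output signs are uniform subject to having product $1$. So every $L$-block is nominal, yet $O(L)$ signs reveal the attack.

Suppose next that the resolution grows, with $q=2^{L+1}$. Let $b_t^1,\dots,b_t^L$ be private fair bits, and $b_t^0=b_t^{L+1}=0$. Draw $\check z_t$ from the Gaussian law conditioned on the cell whose binary label has digits
$$X_t^j=b_t^{j+1}+b_{t-1}^j\pmod 2,\qquad0\le j\le L .$$
The diagonals $(X_{t+j}^j)_{j=0}^L$ are independent, and each is uniform subject to even parity. No $L$-block contains a whole diagonal. This attack has memory $1$, is $L$-stealthy, and is $(L+1)$-detectable.

## VII. Attack detection algorithm

We now turn Theorem 2 into a detector. It is a version of Good's serial test [13]. For rectangular cells, it uses the same data as the empirical CDF of [1] sampled on a product grid.

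**Algorithm 1.** Choose a block length $L$, a horizon $T$ and a level $\alpha\in(0,1)$.

1. Run the Kalman filter and quantize the normalized innovations.
2. Compute the relative frequency $u(\mathbf x)$ of each word $\mathbf x$ among the last $T$ overlapping blocks of length $L$.
3. Raise an alarm if
$$Tq^L\sum_{\mathbf x}\big(u(\mathbf x)-q^{-L}\big)^2>\tau,\qquad\tau=2(L+m)q^L/\alpha .$$

**Theorem 3.** *Fix $m$, $q$, $\alpha$ and $\varepsilon\in(0,1)$, and let $Q=q^m$. At any given time, Algorithm 1 has false alarm probability at most $\alpha$. For all large $N$, the following hold.*

*(a) Let $L=m\lceil(2Q+1)\log N/\log\log N\rceil$. There is $T=N^{Q+o(1)}$ such that the alarm is raised with probability at least $1-\alpha$ under every $N$-detectable attack with memory $m$. The number of monitored frequencies is $N^{o(1)}$.*

*(b) Let $L\le(1-\varepsilon)m\log N/\log\log N$. Then some $N$-detectable attack with memory $m$ is $L$-stealthy. Under it, the alarm probability is at most $\alpha$ for every $T$.*

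*Proof.* Let $\pi$ be the law of a quantized $L$-block, and write $|f|^2=Tq^L\sum_{\mathbf x}f(\mathbf x)^2$. Blocks that start at least $L+m$ steps apart are independent, so $\operatorname{Var}u(\mathbf x)\le2(L+m)\pi(\mathbf x)/T$. Therefore $\mathbb E|u-\pi|^2\le\alpha\tau$, and $|u-\pi|<\sqrt\tau$ with probability at least $1-\alpha$.

Also, $|\pi-q^{-L}|^2=T\chi_L$. By the triangle inequality, the alarm probability is at most $\alpha$ if $\chi_L=0$, and at least $1-\alpha$ if $T\chi_L\ge4\tau$.

In (a), we have $(8Q/\ell)^{\ell/2}=N^{-Q-1/2+o(1)}$ with $\ell=L/m$. Since $\chi_N\ge1$, inequality (4) gives $\chi_L\ge1/(2CN^Q)$ for large $N$. Take $T=\lceil8C\tau N^Q\rceil$, and note that $q^L=N^{o(1)}$.

Part (b) follows from the upper bound in Corollary 1, applied to the largest permitted $L$. ∎

**Remark 1.** The obstruction in (b) also applies to the weighted statistic of [1], up to a factor of about two in the block length. Under a $(2L+m)$-stealthy attack with memory $m$, the indicators used there have nominal means and nominal covariances at every lag. By the central limit theorem for finitely dependent sequences, that statistic keeps its nominal limit law.

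**Remark 2.** The exponent of the horizon in (a) must grow with the resolution. For the attacks of Proposition 2(b) and $L=N^{o(1)}$, the signal $T\chi_L$ tends to zero whenever $T\le N^{2p/3-\varepsilon}$. We have not determined the best exponent.

## VIII. Conclusion

A time-invariant attacker with one step of memory can hide from blocks of any prescribed length $L$. For any fixed memory $m$, doing so forces all its joint CDFs to within $\exp(-(1+o(1))L\log L/(2m))$ of nominal, and this rate is sharp. At a fixed resolution, blocks of length $\Theta(\log N/\log\log N)$ are necessary to expose all such attacks that are detectable from $N$ samples, and are sufficient with a horizon polynomial in $N$. These results are asymptotic, and their constants grow quickly with $q^m$. The leading constant in Corollary 1 remains open.
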